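\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kc}{\K^\circ}
\newcommand{\Ks}{\K^*}
\newcommand{\Ksc}{(\K^*)^\circ}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\DeclareMathOperator{\im}{Im}

\title{Dual membership certificates from first principles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Papp and Varga showed that a logarithmically homogeneous self-concordant
barrier for the dual cone $\Ks$ turns vectors of $\Ks$ into certificates of
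membership in $\K$, and that the certificates of each interior point of $\K$
form a full-dimensional cone. We give a short proof of this theorem that uses
nothing about self-concordant barriers except their definition. The
certificates are valid because one scalar function is monotone along rays. They
exist because another attains its minimum on a slice of $\Ks$. The variant for
hyperbolicity cones is also proved from the definitions. Our argument produces
an open set of certificates even when the barrier is not homogeneous. As
applications, we recover the primal reconstruction formula in a few lines and
double the radius in the Dikin ellipsoid condition for a certificate.
\end{abstract}

\section{Introduction}

Let $\K\subset\R^n$ be a proper cone (closed, convex and pointed, with
non-empty interior $\Kc$), and let
\[ \Ks=\{y\in\R^n \mid x^\T y\ge 0 \text{ for all } x\in\K\} \]
be its dual. A single vector $y\in\Ks$ with $b^\T y<0$ proves that $b\notin\K$.
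Lee, Papp and Varga \cite{LPV} discovered that a single dual vector can also
prove that $b\in\K$. Given a self-concordant barrier $f$ for $\Ks$, with
gradient $g$ and Hessian $H$, they form the matrix
\[ B(y)\defeq H(y)+g(y)g(y)^\T \]
and call $y\in\Ksc$ a \emph{B-certificate} of $b$ if $B(y)^{-1}b\in\Ks$.
Replacing $B$ by $H$ defines \emph{H-certificates}.

Their main result has two halves. The first is \emph{validity}
\cite[Thm.~2.1]{LPV}: only vectors of $\K$ have B-certificates, and the same is
true of H-certificates when $f$ is the logarithmic barrier of a hyperbolicity
cone. The second is \emph{existence} \cite[Thm.~2.5]{LPV}: if $f$ is
logarithmically homogeneous and $b\in\Kc$, then the certificates of either kind
form a full-dimensional cone containing the solution $y_b$ of $-g(y_b)=b$.

In Section~\ref{sec:main} we prove both halves under the original hypotheses
(Theorems~\ref{thm:valid} and~\ref{thm:exist}). For B-certificates, the proof
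comes down to two differentiations. With $\|z\|_y=(z^\T H(y)z)^{1/2}$, they are
\begin{gather*}
\frac{d}{dt}\Big(g(y+tz)^\T z+\|z\|_{y+tz}\Big)\ge 0,\\
\nabla\Big(\big(1-g(y)^\T y\big)\exp f(y)\Big)=-\exp(f(y))\,B(y)y .
\end{gather*}
The first leads to validity and the second to existence. Neither requires
homogeneity, so we also obtain B-certificates for all $b\in\Kc$ with an
\emph{arbitrary} self-concordant barrier. Their existence in this generality is
asserted in the text preceding \cite[Thm.~2.5]{LPV}, but the proof there covers
homogeneous barriers only. Without homogeneity, $y_b$ need not be a certificate
(Example~\ref{ex:nonhom}).

In Section~\ref{sec:images} we deduce the reconstruction formula for linear
images of cones. In Section~\ref{sec:Dikin} we shorten the proof of the Dikin
ellipsoid condition for B-certificates and improve its radius from
$1/(2(1+\nu))$ to $1/(1+\nu)$, where $\nu$ is the barrier parameter.

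\paragraph{Relation to earlier work.}
Dual certificates were introduced by Davis and Papp \cite{DP} for weighted sums
of squares and extended to general cones in \cite{LPV}. The proofs in
\cite{LPV} quote three results, all of which we avoid quoting. We keep two of
their steps: an application of the Cauchy--Schwarz inequality and a final
appeal to continuity.

The first quoted result is the recession inequality $\|z\|_y\le -g(y)^\T z$ for
$z\in\Ks$. Its textbook proof has several stages
\cite[Ch.~5]{Nesterov}, \cite{Nemirovski}. Semiboundedness of the barrier shows
that $f$ decreases in the direction $z$. Three integrations of the
self-concordance inequality give a lower bound on $f$. That bound implies that
a minimizer exists whenever the Newton decrement is less than one, and this
criterion is then applied to the restriction of $f$ to a ray. The monotonicity
formula above replaces this entire chain. Studying a barrier along a line
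through its slope and local norm is a familiar idea; see, e.g.,
\cite{Hildebrand}.

The second is that $-g$ is a bijection from $\Ksc$ onto $\Kc$, which \cite{LPV}
combines with the Sherman--Morrison formula for $B(y)^{-1}$. We obtain a
certificate directly from the optimality condition of one minimization problem,
without computing an inverse. For homogeneous barriers, this problem reduces to
the usual variational description of the ray through $y_b$.

The third is G\"uler's theorem \cite[Thm.~6.2]{Guler}, which is exactly the
validity of H-certificates. Related inequalities appear in
\cite{KPV,Saunderson}; in \cite{Saunderson} they are derived from the analytic
parametrization of hyperbolic eigenvalues \cite[Lemma~3.27]{ABG}. We need only
the continuity of roots. The two ideas in this part of our proof are known, and
we carry both out in full. One is G\aa rding's root counting argument
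\cite{Garding}. The other is the sign of the imaginary part of a logarithmic
derivative, a standard tool for stable polynomials \cite{Branden,Tao}.

\paragraph{Background: barriers and hyperbolic polynomials.}
We use the elementary facts that $\Ks$ is a proper cone, $\K^{**}=\K$, and
$\Ksc+\Ks\subseteq\Ksc$. Our notion of a barrier is that of
\cite[Def.~1.1]{LPV}, which goes back to \cite{NN}.

\begin{definition}\label{def:scb}
Let $f:\Ksc\to\R$ be three times differentiable, with gradient $g$ and positive
definite Hessian $H$. It is a \emph{self-concordant barrier} (SCB) for $\Ks$ if
\begin{enumerate}
\item $f(y)\to\infty$ as $y$ tends to a boundary point of $\Ks$;
\item $|D^3f(y)[h,h,h]|\le 2\,(h^\T H(y)h)^{3/2}$ for all $y\in\Ksc$ and
$h\in\R^n$;
\item $\nu\defeq\sup_y g(y)^\T H(y)^{-1}g(y)$ is finite.
\end{enumerate}
It is \emph{logarithmically homogeneous} (a $\nu$-LHSCB) if also
$f(ty)=f(y)-\nu\ln t$ for all $y\in\Ksc$ and $t>0$.
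\end{definition}

The norm dual to $\|\cdot\|_y$ is $\|x\|_y^*=(x^\T H(y)^{-1}x)^{1/2}$. For an
LHSCB, differentiating the homogeneity relation in $y$ gives
\begin{equation}\label{eq:scaling}
g(ty)=t^{-1}g(y),\qquad H(ty)=t^{-2}H(y),\qquad B(ty)=t^{-2}B(y).
\end{equation}
Differentiating $f(ty)$ and $g(ty)$ at $t=1$ gives the first two identities
below, and they imply the third:
\begin{equation}\label{eq:euler}
g(y)^\T y=-\nu,\qquad H(y)y=-g(y),\qquad B(y)y=-(1+\nu)g(y).
\end{equation}

\begin{definition}
A real homogeneous polynomial $p$ is \emph{hyperbolic} with respect to
$e\in\R^n$ if $p(e)>0$ and, for every $x\in\R^n$, all roots of
$t\mapsto p(x+te)$ are real. Its \emph{hyperbolicity cone} is the closure of
the connected component of $\{x\in\R^n\mid p(x)\neq0\}$ that contains $e$.
\end{definition}

\section{Validity and existence of dual certificates}\label{sec:main}

From now on, $\K$ is a proper cone and $f$ is an SCB for $\Ks$. Homogeneity is
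assumed only where stated. We begin with the recession inequality.

\begin{lemma}\label{lem:ray}
For all $y\in\Ksc$ and $z\in\Ks$, we have $g(y)^\T z+\|z\|_y\le0$.
\end{lemma}

\begin{proof}
We may assume $z\ne0$. For $t\ge0$, put $a(t)=g(y+tz)^\T z$ and
$s(t)=\|z\|_{y+tz}>0$. Since $2ss'=D^3f(y+tz)[z,z,z]$ and
$|a|\le\|g(y+tz)\|^*_{y+tz}\,s$, Definition~\ref{def:scb} gives
\[ a'=s^2,\qquad s'\ge-s^2,\qquad a^2\le\nu s^2 . \]
Thus $a+s$ is nondecreasing, and
\[ a(0)+s(0)\le(1+\sqrt\nu\,)\,\delta,\qquad\text{where }
\delta=\inf_{t\ge0}s(t). \]
Finally, $\delta=0$, because $\arctan a$ is bounded on $[0,\infty)$ while
\[ (\arctan a)'=\frac{s^2}{1+a^2}\ge\frac{s^2}{1+\nu s^2}
\ge\frac{\delta^2}{1+\nu\delta^2}. \qedhere \]
\end{proof}

\begin{theorem}[{\cite[Thm.~2.1]{LPV}}]\label{thm:valid}
Let $y\in\Ksc$ and $z\in\Ks$. Then $B(y)z\in\K$. If $\Ks$ is the hyperbolicity
cone of $p$ and $f=-\ln p$, then $H(y)z\in\K$ as well.
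\end{theorem}

\begin{proof}
For every $w\in\Ks$, Lemma~\ref{lem:ray} and the Cauchy--Schwarz inequality
give
\[ w^\T B(y)z=w^\T H(y)z+\big(g(y)^\T w\big)\big(g(y)^\T z\big)
\ge w^\T H(y)z+\|w\|_y\|z\|_y\ge0 . \]
Hence $B(y)z\in\K^{**}=\K$.

In the hyperbolic case, $p>0$ on $\Ksc$, and the direction of hyperbolicity $e$
lies in $\Ksc$. We first show that
\begin{equation}\label{eq:tube}
p(x+iu)\ne0\qquad\text{for all } x\in\R^n,\ u\in\Ksc .
\end{equation}
Scale $e$ by a small positive factor so that $v=u-e\in\Ksc$, and let
$q_x(t)=p(x+ie+tv)$. This polynomial has leading coefficient $p(v)\neq0$ and,
by hyperbolicity, no real root. By continuity of roots, the number of its roots
in the upper half-plane does not depend on $x$. If $q_0(t)=0$, then
$p(v+(i/t)e)=0$ by homogeneity. So $i/t$ is real, and it is negative because
$p>0$ on $v+\R_+e$. Hence $\im t<0$. The number in question is therefore zero,
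and $p(x+iu)=q_x(i)\ne0$.

Now let $w\in\Ksc$ and $\varepsilon>0$. By \eqref{eq:tube}, the roots $t_j$ of
$t\mapsto p(y+i\varepsilon w+tz)$, if there are any, satisfy $\im t_j<0$.
Extend the rational map $g=-\nabla p/p$ to complex arguments. Taking the
logarithmic derivative at $t=0$ and then expanding in $\varepsilon$, we get
\[ 0\le\im\sum_j\frac1{t_j}=\im\big(z^\T g(y+i\varepsilon w)\big)
=\varepsilon\,z^\T H(y)w+O(\varepsilon^2). \]
Thus $w^\T H(y)z\ge0$ for all $w\in\Ksc$, and by continuity for all $w\in\Ks$.
That is, $H(y)z\in\K$.
\end{proof}

Both $H(y)$ and $B(y)$ are positive definite, so the following sets are well
defined.

\begin{definition}[\cite{LPV}]
The sets of B- and H-certificates of $b\in\R^n$ are
\[ \BC(b)\defeq\{y\in\Ksc\mid B(y)^{-1}b\in\Ks\},\qquad
\HC(b)\defeq\{y\in\Ksc\mid H(y)^{-1}b\in\Ks\}. \]
\end{definition}

Theorem~\ref{thm:valid} with $z=B(y)^{-1}b$ shows that $b\in\K$ whenever
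$\BC(b)$ is non-empty. In the hyperbolic case it shows the same for $\HC(b)$.

For the converse, we look for a point $y$ at which $B(y)^{-1}b$ is a positive
multiple of $y$ itself. The Hessian of $\exp f$ is $\exp(f)B$, so the vector
field $-\exp(f(y))B(y)y$ is a gradient. Its potential is the value at the
origin of the tangent plane to $\exp f$ at $y$, and this is the function we
minimize.

\begin{theorem}\label{thm:exist}
Let $b\in\Kc$.
\begin{enumerate}
\item For every SCB $f$, the set $\BC(b)$ has non-empty interior.
\item \textup{(\cite[Thm.~2.5]{LPV})} If $f$ is an LHSCB, then exactly one
$y_b\in\Ksc$ satisfies $-g(y_b)=b$. The sets $\BC(b)$ and $\HC(b)$ are subcones
of $\Ksc$ with $y_b$ in their interiors; in particular, they are
full-dimensional.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $\Phi(y)=(1-g(y)^\T y)\exp f(y)$ on $\Ksc$. Omitting the argument $y$,
\[ \nabla\Phi=\exp(f)\big((1-g^\T y)g-g-Hy\big)=-\exp(f)\,By . \]
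Lemma~\ref{lem:ray} with $z=y$ gives $\Phi\ge\exp f$, so $\Phi$ tends to
infinity at the boundary of $\Ks$. Since $b\in\Kc$, the slice
$\{y\in\Ks\mid b^\T y=1\}$ is compact and meets $\Ksc$. Hence $\Phi$ attains
its minimum on the slice at some $\bar y\in\Ksc$. The Lagrange condition reads
\begin{equation}\label{eq:lagrange}
B(\bar y)\bar y=\lambda b,
\end{equation}
where $\lambda=\bar y^\T B(\bar y)\bar y>0$. Thus
$B(\bar y)^{-1}b=\bar y/\lambda\in\Ksc$. By continuity, $\BC(b)$ contains a
neighborhood of $\bar y$.

Now let $f$ be a $\nu$-LHSCB. By \eqref{eq:scaling}, the sets $\BC(b)$ and
$\HC(b)$ are invariant under positive scaling. By \eqref{eq:scaling} and
\eqref{eq:euler}, equation \eqref{eq:lagrange} says that
$y_b=\lambda\bar y/(1+\nu)$ solves $-g(y_b)=b$. This solution is unique because
$f$ is strictly convex. It is interior to $\BC(b)$, being a positive multiple
of $\bar y$. It is interior to $\HC(b)$ by continuity, since
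$H(y_b)^{-1}b=y_b\in\Ksc$.
\end{proof}

This completes the proof of the main result. The next example shows that the
first part of Theorem~\ref{thm:exist} cannot be obtained by solving $-g(y)=b$.

\begin{example}[Without homogeneity, $y_b$ need not be a certificate]
\label{ex:nonhom}
Let $\K=\Ks=\R^2_+$ and
\[ f(y)=-\ln y_1-\ln y_2-4\ln(y_1+y_2)-64\ln(y_1+3). \]
This is the logarithmic barrier of a redundant system of $70$ linear
inequalities describing $\R^2_+$, so it is an SCB with $\nu\le70$. For
$y=(1,1)$ and $b=(19,3)$, we find
\[ -g(y)=b,\qquad H(y)=\begin{pmatrix}6&1\\1&2\end{pmatrix},\qquad
B(y)^{-1}b=\frac1{673}\begin{pmatrix}35\\-1\end{pmatrix}\notin\Ks . \]
\end{example}

\section{Primal reconstruction for linear images of cones}\label{sec:images}

Let $f$ be an LHSCB and let $A\in\R^{m\times n}$ have rank $m$. The cone
$\K_A=\{Ax\mid x\in\K\}$ has dual $\{y\mid A^\T y\in\Ks\}$. Certificates for
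$\K_A$ are taken with respect to the barrier $y\mapsto f(A^\T y)$, defined
where $A^\T y\in\Ksc$. By the chain rule, the corresponding matrices are
\[ H_A(y)=AH(A^\T y)A^\T,\qquad B_A(y)=AB(A^\T y)A^\T, \]
and both are positive definite. A certificate of $b$ yields an explicit preimage
of $b$ in $\K$.

\begin{theorem}[{cf.\ \cite[Thm.~3.2]{LPV}}]\label{thm:reconstruct}
Let $y$ be a B-certificate of $b\in\R^m$ for $\K_A$. Then
\[ x=H(A^\T y)A^\T H_A(y)^{-1}b \]
lies in $\K$ and solves $Ax=b$. If $\Ks$ is the hyperbolicity cone of $p$ and
$f=-\ln p$, it suffices that $y$ be an H-certificate.
\end{theorem}

\begin{proof}
The equation $Ax=b$ is immediate. Write $g$, $H$ and $B$ for their values at
$A^\T y$. For a B-certificate, $u=B_A(y)^{-1}b$ satisfies $A^\T u\in\Ks$, so
$BA^\T u\in\K$ by Theorem~\ref{thm:valid}. Since $g=-HA^\T y$ by
\eqref{eq:euler},
\[ BA^\T u=HA^\T v,\qquad\text{where } v=u-(g^\T A^\T u)\,y . \]
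Multiplying by $A$ gives $b=H_A(y)v$. Hence $x=HA^\T v=BA^\T u\in\K$.

For an H-certificate, $z=A^\T H_A(y)^{-1}b$ lies in $\Ks$, and $x=Hz\in\K$ by
the second part of Theorem~\ref{thm:valid}.
\end{proof}

Contrary to a remark following \cite[Thm.~3.2]{LPV}, the second case is not
contained in the first. For $f=-\ln(y_1y_2)$ on $\R^2_+$, the vector $y=(1,1)$
is an H-certificate of $b=(3,1)$, but $B(y)^{-1}b=(5/3,-1/3)$.

\section{Certificates from Dikin ellipsoids}\label{sec:Dikin}

The identities \eqref{eq:euler} also give a quantitative form of
Theorem~\ref{thm:exist}. In this section only, we quote one standard result,
the Dikin ellipsoid inclusion \cite[Thm.~2.1.1]{NN}: if $y\in\Ksc$ and
$\|h\|_y\le1$, then $y+h\in\Ks$.

\begin{theorem}\label{thm:Dikin}
Let $f$ be a $\nu$-LHSCB, $y\in\Ksc$ and $b\in\R^n$, and put
$r=\|b+g(y)\|_y^*$. If $r\le1$, then $b\in\K$ and $y\in\HC(b)$. If
$r\le1/(1+\nu)$, then $y\in\BC(b)$.
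\end{theorem}

\begin{proof}
Omit the argument $y$ and put $d=b+g$. For $w\in\Ks$, Lemma~\ref{lem:ray} gives
$w^\T b=-g^\T w+w^\T d\ge(1-r)\|w\|_y$. So $b\in\K$ when $r\le1$. By
\eqref{eq:euler},
\[ H^{-1}b=y+H^{-1}d,\qquad (1+\nu)B^{-1}b=y+(1+\nu)B^{-1}d . \]
Here $\|H^{-1}d\|_y=r$. Moreover, $h=B^{-1}d$ satisfies
$\|h\|_y^2\le h^\T Bh=h^\T d\le r\|h\|_y$, so $\|h\|_y\le r$. The two remaining
claims follow from the Dikin ellipsoid inclusion.
\end{proof}

Because $\BC(b)$ and $\HC(b)$ are cones, it is enough to verify the hypothesis
at any positive multiple of $y$. Theorem~\ref{thm:Dikin} therefore contains
\cite[Thms.~4.1 and~4.2]{LPV}, with twice the radius in the latter.

\section{Discussion}

The proof separates the roles of the conditions in Definition~\ref{def:scb}.
Validity of B-certificates uses only the two differential inequalities, and
only along rays whose direction lies in $\Ks$. Existence uses, in addition,
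that $f$ tends to infinity at the boundary. Together they give
\[ \Kc\subseteq\bigcup_{y\in\Ksc}B(y)\Ks\subseteq\K \]
for every SCB. Logarithmic homogeneity enters the main theorem only at the last
step, where it makes the sets of certificates into cones and identifies the ray
through $\bar y$ with the ray through $y_b$. For other barriers, the minimizer
of $\Phi$ takes the place of $y_b$. We have not addressed the complexity of
computing it in that case.

\begin{thebibliography}{99}

\bibitem{ABG}
M.~F. Atiyah, R.~Bott, and L.~G\aa rding,
\emph{Lacunas for hyperbolic differential operators with constant
coefficients~I}, Acta Math., 124 (1970), pp.~109--189.

\bibitem{Branden}
P.~Br\"and\'en,
\emph{Polynomials with the half-plane property and matroid theory},
Adv. Math., 216 (2007), pp.~302--320.

\bibitem{DP}
M.~M. Davis and D.~Papp,
\emph{Dual certificates and efficient rational sum-of-squares decompositions
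for polynomial optimization over compact sets},
SIAM J. Optim., 32 (2022), pp.~2461--2492.

\bibitem{Garding}
L.~G\aa rding,
\emph{An inequality for hyperbolic polynomials},
J. Math. Mech., 8 (1959), pp.~957--965.

\bibitem{Guler}
O.~G\"uler,
\emph{Hyperbolic polynomials and interior point methods for convex
programming}, Math. Oper. Res., 22 (1997), pp.~350--377.

\bibitem{Hildebrand}
R.~Hildebrand,
\emph{Projectively self-concordant barriers}, arXiv:1909.01883, 2019.

\bibitem{KPV}
M.~Kummer, D.~Plaumann, and C.~Vinzant,
\emph{Hyperbolic polynomials, interlacers, and sums of squares},
Math. Program., 153 (2015), pp.~223--245.

\bibitem{LPV}
J.~Lee, D.~Papp, and A.~Varga,
\emph{Dual certificates of primal cone membership}, arXiv:2506.12256, 2025.

\bibitem{Nemirovski}
A.~Nemirovski,
\emph{Interior Point Polynomial Time Methods in Convex Programming},
lecture notes, Georgia Institute of Technology, 2004.

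\bibitem{Nesterov}
Yu.~Nesterov,
\emph{Lectures on Convex Optimization}, 2nd ed., Springer, 2018.

\bibitem{NN}
Yu.~Nesterov and A.~Nemirovskii,
\emph{Interior-Point Polynomial Algorithms in Convex Programming},
SIAM, Philadelphia, 1994.

\bibitem{Saunderson}
J.~Saunderson,
\emph{Certifying polynomial nonnegativity via hyperbolic optimization},
arXiv:1904.00491, 2019.

\bibitem{Tao}
T.~Tao,
\emph{Real stable polynomials and the Kadison--Singer problem},
What's New (blog), November 2013.

\end{thebibliography}
\end{document}
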